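# Sharp coupled convergence conditions for group average treatment effects under high-dimensional confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel regression on a cross-fitted doubly robust score estimates a group average treatment effect as if the nuisance functions were known, provided that the product of the two first-stage errors is negligible. We replace this requirement by a weaker condition that involves the accuracy, the complexity and the approximation error of each first stage. Given these quantities, the condition is necessary and sufficient for the oracle expansion. Our estimator subtracts a balancing estimate of the second-order bias. When the nuisance models are stable across groups, it learns the bias for one group from the whole sample. Oracle inference can then remain possible although the product condition fails and both first stages converge more slowly than $N^{-1/4}$. Sparse regression serves as an illustration.

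**JEL classification:** C14, C21

**Keywords:** causal machine learning, group average treatment effects, balancing weights, minimax lower bounds

## 1 Introduction

Evaluation studies often need many covariates to control for selection but report effects along only a few of them. The resulting parameter is the Group Average Treatment Effect (GATE). With $\lambda_Z$ continuous grouping variables and bandwidth $h$, its estimation involves two sample sizes. The propensity score and the outcome regressions are learned from all $N$ observations, whereas the effect at a given point rests on about $n=Nh^{\lambda_Z}$ of them. This paper determines how accurate the first step must be for its error to vanish from the second.

Abrevaya, Hsu and Lieli (2015) and Lee, Okui and Whang (2017) study kernel estimators of the GATE with classical first stages. Zimmert and Lechner (2019) admit machine learning first stages with $L_2$ errors $\epsilon_m$ and $\epsilon_p$. Their Theorem 1 gives asymptotic equivalence to an oracle that knows the nuisance functions, provided that
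$$h^{-\lambda_Z/2}\max(\epsilon_m,\epsilon_p)\to0\quad\text{and}\quad N^{1/2}h^{-\lambda_Z/2}\epsilon_m\epsilon_p\to0.\tag{1.1}$$
Fan, Hsu, Lieli and Zhang (2022) and Kennedy (2023) measure the errors in locally weighted norms. For local errors $e_m,e_p\to0$, the pointwise requirement becomes
$$\sqrt n\,e_me_p\to0.\tag{1.2}$$
To our knowledge this is the weakest rate condition available for the GATE with generic first stages. In more specific models, Wang, Wong, Yang and Chan (2021) use kernel balancing weights, and Baybutt and Navjeevan (2023) obtain robustness to misspecification of a sparse model. Kennedy, Balakrishnan, Robins and Wasserman (2024) and Hou and Li (2026) study minimax rates for Hölder nuisance functions when the effect is conditioned on all confounders.

For root-$N$ parameters, the product of errors is unimprovable if nothing but their size is known (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024). Balancing does better when a nuisance model is available (Athey, Imbens and Wager, 2018; Hirshberg and Wager, 2021; Wang and Shah, 2024). Gu, Yin, Cai and Fan (2026) and Gu (2026) show this for general function classes, and Hu and Simchi-Levi (2026) prove the matching two-learner lower bound in the partially linear model. These root-$N$ results still need one first stage to converge at least at rate $N^{-1/4}$.

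We make three contributions. First, we adapt the balancing approach to the kernel window. Second, and mainly, we show that the gap between $n$ and $N$ permits a further improvement. If the nuisance models are stable across groups, the bias inside the window can be estimated from residuals outside it. Apart from a fitted weight, the window then contributes only errors of third order. With one grouping variable and a second-order kernel, first-stage rates $N^{-0.21}$ and $N^{-0.15}$ suffice for oracle inference at essentially the optimal bandwidth. Neither (1.2) nor balancing within the window covers this case. Third, we prove that no estimator has the oracle expansion under a weaker condition on the same quantities.

Section 2 describes the setting and Section 3 contains the estimator and both theorems. Section 4 works out the sparse case and Section 5 concludes. All proofs are in the Appendix.

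## 2 Methodology

### 2.1 Notation

The data are $N$ independent copies of $W=(Y,D,X)$, with outcome $Y$, binary treatment $D$ and confounders $X\in\mathbb R^{\lambda_X}$. The grouping variable $Z$ is a subvector of $X$ with fixed dimension $\lambda_Z$ and density $f$. Both $\lambda_X$ and the distribution of $W$ may change with $N$. Positive constants $c$ and $C$ do not depend on $N$ and may differ between occurrences.

Fix a point $z$ and a kernel $K$, and put
$$n=Nh^{\lambda_Z},\qquad k=h^{-\lambda_Z}K\Big(\frac{Z-z}{h}\Big),\qquad \ell_j=1+\log j .$$
We write $\mathbb P_N$ for the sample mean and $\mathbb P_{\mathcal A}$ for the mean over a subsample $\mathcal A$.

**Definition 1 (Norms).** Let $\|g\|_2$ be the $L_2$ norm, and let
$$\|g\|_h^2=\mathbb E[|k|g^2],\qquad \|g\|_+^2=\mathbb E[(1+|k|)g^2],\qquad \|g\|_*^4=\mathbb E[(1+|k|)g^4].$$
An additional subscript $\mathcal A$ means that $\mathbb P_{\mathcal A}$ replaces $\mathbb E$.

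### 2.2 Parameter identification

With potential outcomes $Y^0$ and $Y^1$, the GATE is $\tau(z)=\mathbb E[Y^1-Y^0|Z=z]$. For $d\in\{0,1\}$ let $D_d=1\{D=d\}$, $p_d=\mathbb E[D_d|X]$ and $m_d=\mathbb E[Y|X,D=d]$.

**Assumption 1 (Selection on observables).** The treatment does not affect $X$. Moreover $Y=Y^D$, $(Y^0,Y^1)\perp D\,|\,X$ and $c\le p_1\le1-c$.

Then $\tau(z)=\mathbb E[\psi|Z=z]$ for the efficient score of Hahn (1998),
$$\psi=\psi_1-\psi_0,\qquad\psi_d=m_d+D_d(Y-m_d)/p_d .$$
Our benchmark is the oracle estimator $\tilde\tau=\mathbb P_N[k\psi]/\mathbb P_N[k]$.

### 2.3 Second-order bias

Take fits $\hat m_0$, $\hat m_1$ and $\hat p_1=1-\hat p_0$ from a training sample. Expectations and norms treat that sample as fixed. For a given arm $d$, define the errors and residuals
$$g_m=m_d-\hat m_d,\qquad g_p=\frac{p_d}{\hat p_d}-1,\qquad T_m=\frac{D_d(Y-\hat m_d)}{\hat p_d},\qquad T_p=\frac{D_d}{\hat p_d}-1 .$$
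The fitted score satisfies
$$\hat\psi_d-\psi_d=g_mT_p+g_p\,D_d(Y-m_d)/p_d.\tag{2.1}$$
Its kernel average therefore has bias $\Delta=\mathbb E[kg_mg_p]$ relative to the oracle. Condition (1.2) bounds $\Delta$ by the Cauchy–Schwarz inequality. We estimate $\Delta$ instead.

## 3 Main results

### 3.1 GATE estimation

#### 3.1.1 Proposed estimator

For each nuisance $\eta\in\{m,p\}$, the first stage may supply a *library*: a finite, possibly empty list of functions $b_{\eta,1},b_{\eta,2},\dots$ of $X$. These are directions in which the fit may be wrong, and their number may far exceed $N$. Three rates describe the first stage. They are the size $e_\eta$ of the error, its complexity $\Gamma_\eta$ relative to the library, and the size $a_\eta$ of the part that the library misses. Assumption 4 makes this precise.

> **Procedure 1. GATE estimation**
>
> 1. Divide the sample into a fixed number $L\ge2$ of equal folds. For each fold, obtain fits and libraries from the other folds and compute the scores $\hat\psi$.
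> 2. For each fold $l$ and arm $d$, either set $\hat\Delta_{d,l}=0$ (the *uncorrected* version) or compute $\hat\Delta_{d,l}$ by Procedure 2.
> 3. Return
> $$\hat\tau=\frac{\mathbb P_N[k\hat\psi]-L^{-1}\sum_{l}(\hat\Delta_{1,l}-\hat\Delta_{0,l})}{\mathbb P_N[k]}.$$

Procedure 2 treats the two nuisances asymmetrically, so we choose a labelling $(1,2)=(m,p)$ or $(1,2)=(p,m)$. Write $b_j$ for the elements of the first library and $b'_{j'}$ for those of the second. Let $S=D_d/\hat p_d$ if the first nuisance is $m$, and $S=1$ otherwise.

> **Procedure 2. Bias estimation**
>
> Divide the fold into halves $\mathcal A$ and $\mathcal B$.
>
> 1. For every $j$, use one of the following two versions.
>
>    *Local.* Set $\hat\Lambda_j=\mathbb P_{\mathcal A}[kb_jT_2]$ and
>    $$\gamma_j=\sqrt{\ell_j/n},\qquad U_j=1+\|b_jT_2\|_{h,\mathcal A}+\|b_j\|_{h,\mathcal B}.$$
>    *Pooled.* Let $w_j\in\mathbb R^{\mathcal A}$ attain
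>    $$Q_j=\min_w\Big\{\|w\|_{2,\mathcal A}+\max_{j'}\frac{\sqrt n\,|\mathbb P_{\mathcal A}[(w-kb_j)b'_{j'}]|}{\sqrt{\ell_{j'}}\,(1+\|b'_{j'}\|_{*,\mathcal A})}\Big\}.$$
>    Set $\hat\Lambda_j=\mathbb P_{\mathcal A}[w_jT_2]$ and
>    $$\gamma_j=\sqrt{\ell_j/N}+e_2\sqrt{\ell_j/n}+\Gamma_2/\sqrt n+a_2+e_1e_2,$$
>    $$U_j=1+Q_j+\|w_jT_2\|_{2,\mathcal A}+\|b_j\|_{*,\mathcal A}+\|b_j\|_{*,\mathcal B}.$$
> 2. Let $\hat\omega\in\mathbb R^{\mathcal B}$ minimize
>    $$G(\omega)=\frac{\|\omega\|_{h,\mathcal B}}{e_2}+\max_j\frac{|\mathbb P_{\mathcal B}[kS\omega b_j]-\hat\Lambda_j|}{\gamma_jU_j}.$$
> 3. Return $\hat\Delta=\mathbb P_{\mathcal B}[k\hat\omega T_1]$.

Empty maxima are zero. Both programs are convex and attain their minima, and we select the minimizer of smallest Euclidean norm.

Step 1 estimates the bias that would arise if the first error were $b_j$. Step 2 finds weights that reproduce all these estimates at once, so the true error never has to be identified. The local version is a kernel-weighted counterpart of the calibration in Gu (2026). Imposing the moment constraints across samples follows that paper and Wang and Shah (2024).

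The pooled version is the new ingredient. It replaces the concentrated weights $kb_j$ by weights that are spread over the whole subsample and have nearly the same inner products with the second library. This lowers the residual noise in $\hat\Lambda_j$ from order $n^{-1/2}$ to order $N^{-1/2}$.

#### 3.1.2 Asymptotic results

We begin with the regularity conditions behind the usual kernel central limit theorem.

**Assumption 2 (Kernel regression).** For an integer $r\ge1$:

1. $K$ is bounded, $\int K=1$, $\int|K(t)|(1+|t|^r)dt<\infty$, and the moments of $K$ of degrees $1,\dots,r-1$ vanish.
2. $f\le C$ and $f(z)\ge c$. On a fixed neighbourhood of $z$, the derivatives of $f$ and $\tau$ up to order $r$ are bounded by $C$.
3. $V(\cdot)=\operatorname{Var}(\psi|Z=\cdot)$ satisfies $V(z)\ge c$, and $V(z_N)-V(z)\to0$ whenever $z_N\to z$.
4. $h\to0$ and $n\to\infty$.

**Assumption 3 (Boundedness).** $\mathbb E[|Y|^{2+c}|X,D]\le C$, $|\hat m_d|\le C$ and $c\le\hat p_1\le1-c$.

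**Definition 2 (Rates).** The rates are deterministic sequences with
$$0<e_\eta\to0,\qquad0\le a_\eta\le e_\eta,\qquad\Gamma_\eta\ge\max(e_\eta,\sqrt n\,e_\eta^2).$$

The last inequality is a normalization, since $\Gamma_\eta$ enters only as an upper bound.

**Assumption 4 (First stage).** With probability tending to one, for each fold, arm and $\eta$, there is a representation $g_\eta=\sum_j\theta_{\eta,j}b_{\eta,j}+\rho_\eta$ with
$$\|g_\eta\|_h\le Ce_\eta,\qquad\max_j\|b_{\eta,j}\|_h\le C,\qquad\sum_j|\theta_{\eta,j}|\sqrt{\ell_j}\le C\Gamma_\eta,\qquad\|\rho_\eta\|_h\le Ca_\eta .$$

The coefficients and the remainder are unknown. With empty libraries and $a_\eta=e_\eta$, the assumption only bounds the local errors, so arbitrary learners are covered. If the error is one of $J$ known candidates of size $e_\eta$, the sum is at most $e_\eta\sqrt{\ell_J}$. More generally it is bounded by an entropy integral (Appendix C).

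We call Assumptions 1–4 the *general case*. The *stable case* adds the following.

**Assumption 5 (Stability across groups).** The representations in Assumption 4 also satisfy
$$\|g_\eta\|_*+\sum_j|\theta_{\eta,j}|\le Ce_\eta,\qquad\max_j\|b_{\eta,j}\|_*\le C,\qquad\|\rho_\eta\|_+\le Ca_\eta .$$
Moreover $\|b\|_*\le C\|b\|_2$ for every $b$ in the linear span of either library.

Thus a linear combination of library elements cannot concentrate in the window. The distribution of the confounders may still vary with $Z$ in an unknown way. Section 4 verifies the assumption for sparse regression.

To each version of the estimator we attach a remainder:
$$\begin{aligned}
R^{0}&=\sqrt n\,e_me_p,\\
R^{\rm loc}&=\Gamma_1+\sqrt n\,a_1e_2,\\
R^{\rm pool}&=h^{\lambda_Z/2}\Gamma_1+e_1\Gamma_2+e_2\Gamma_1+\sqrt n\,(a_1e_2+a_2e_1).
\end{aligned}$$
In the general case, let $R_N$ be the minimum of $R^0$ and $R^{\rm loc}$ over both labellings. In the stable case, include $R^{\rm pool}$ in the minimum. From now on $\hat\tau$ uses a version and labelling that attain $R_N$.

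**Assumption 6 (Coupled convergence).** (i) $nh^{2r}\to0$ and (ii) $R_N\to0$.

Part (i) is ordinary undersmoothing. Part (ii) replaces the product condition.

**Theorem 1.** *In both the general and the stable case,*
$$\sqrt n(\hat\tau-\tilde\tau)=O_P(R_N+e_m+e_p),\qquad\hat\tau-\tau(z)=O_P\Big(h^r+\frac{1+R_N}{\sqrt n}\Big).$$
*If Assumption 6 also holds, then*
$$\sqrt n\,(\hat\tau-\tau(z))=\sqrt n\,\frac{\mathbb P_N[k(\psi-\tau(z))]}{\mathbb P_N[k]}+o_P(1),\qquad\frac{\sqrt n\,(\hat\tau-\tau(z))}{\sigma_{\rm GATE}}\to_dN(0,1),$$
*where $\sigma^2_{\rm GATE}=V(z)\int K^2/f(z)$. This variance is consistently estimated by $h^{\lambda_Z}\mathbb P_N[k^2(\hat\psi-\hat\tau)^2]/(\mathbb P_N[k])^2$.*

Since $\|g\|_h\le Ch^{-\lambda_Z/2}\|g\|_2$, we may take $e_\eta=h^{-\lambda_Z/2}\epsilon_\eta$ and empty libraries. The estimator and the rate conditions then reduce to those in Theorem 1 of Zimmert and Lechner (2019). Using the local errors themselves gives (1.2). The two other remainders yield the same limit distribution in cases where $R^0\to\infty$. In such cases a correction is needed, as already constant errors produce $\sqrt n\Delta\asymp R^0$.

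### 3.2 Necessity of the coupled convergence condition

We now ask whether another estimator could do with less. It may use the data, the fits, the libraries and the rates. In the stable case we restrict attention to $\Gamma_\eta\ge\sqrt Ne_\eta^2$. This says that the first stage is at least as accurate as the usual relation $\Gamma_\eta\asymp\sqrt Ne_\eta^2$ for least squares suggests.

**Theorem 2.** *Let $K$ and $h$ satisfy Assumption 2, and take any rates as in Definition 2, with $\Gamma_\eta\ge\sqrt Ne_\eta^2$ in the stable case. For each claim below and all large $N$, there are nonrandom fits and libraries and a finite set $\mathcal Q_N$ of distributions for which the claim holds. These distributions satisfy the assumptions of the respective case, with constants depending only on $K$, $r$ and $\lambda_Z$.*

*(i) If $R_N\not\to0$, no estimator $\check\tau$ satisfies $\sqrt n(\check\tau-\tilde\tau)\to0$ in probability uniformly over $\mathcal Q_N$.*

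*(ii) Every estimator $\check\tau$ satisfies*
$$\max_{P\in\mathcal Q_N}P\Big(|\check\tau-\tau(z)|\ge c\min\{R_N/\sqrt n,\;h^r\}\Big)\ge\frac1{50}.$$

Theorem 1 holds along every sequence of distributions, hence uniformly. By part (i), the oracle expansion can therefore be guaranteed from the given rates **if and only if $R_N\to0$**. Part (ii) covers the regime in which the first stage dominates. If $R_N\ge1$ and $h^r\asymp R_N/\sqrt n$, the convergence rate in Theorem 1 is minimax. Both statements concern the least favourable libraries with the given rates, and a particular library may allow more.

The term $e_1\Gamma_2+e_2\Gamma_1$ is the cost of not knowing the distribution of the confounders near $z$. Third-order terms of this origin are familiar from higher-order influence functions (Robins, Li, Tchetgen and van der Vaart, 2008; Kennedy et al., 2024). Theorem 2 shows that this one is unavoidable.

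## 4 Illustrative example

### 4.1 Sparse first stages

Suppose that the $m_d$ are linear in $X$ with at most $s_m$ nonzero coefficients, and that $p_1$ is logistic with at most $s_p$. Let $\bar s_\eta=s_\eta\log\max(\lambda_X,N)=o(N)$. In addition to Assumptions 1–3, assume that for all vectors $v$,
$$\mathbb E[(X'v)^4|Z]\le C|v|^4,\qquad\mathbb E[(X'v)^2]\ge c|v|^2.\tag{4.1}$$
Assume also that, with probability tending to one, the estimated coefficient vectors have at most $Cs_\eta$ nonzero entries and Euclidean error at most $C\sqrt{\bar s_\eta/N}$. This is the standard form of a Lasso guarantee (see Belloni and Chernozhukov, 2013, for least squares).

Appendix C shows that, after truncating the fitted indices, we are in the stable case with
$$e_\eta=\sqrt{\bar s_\eta/N},\qquad\Gamma_\eta=\bar s_\eta/\sqrt N,\qquad a_\eta=e_\eta^2.\tag{4.2}$$
Let $\bar s_{\min}$ and $\bar s_{\max}$ be the smaller and the larger of $\bar s_m$ and $\bar s_p$. Then $R_N\to0$ under any one of the following conditions:

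- Uncorrected: $h^{\lambda_Z}\bar s_m\bar s_p=o(N)$.
- Local: $\bar s_{\min}^2=o(N)$.
- Pooled: $h^{\lambda_Z}\bar s_{\min}^2=o(N)$ and $\bar s_{\min}\bar s_{\max}^2=o(N^2)$.

### 4.2 Comparison with other estimators

Write the two first-stage rates as $N^{-\delta_+}$ and $N^{-\delta_-}$, with $1/2>\delta_+\ge\delta_->0$. Table 1 takes $\lambda_Z=1$, $r=2$ and $h=N^{-1/5}/\log N$.

**Table 1.** Sufficient conditions for oracle inference

| Result | Condition |
|---|---|
| Zimmert and Lechner (2019), condition (1.1) | $\delta_++\delta_->3/5$ |
| Local product condition (1.2) | $\delta_++\delta_->2/5$ |
| Theorem 1, local version | $\delta_+>1/4$ |
| Theorem 1, pooled version | $\delta_+>1/5$ and $\delta_++2\delta_->1/2$ |

Theorem 1 covers the union of all rows. At $(\delta_+,\delta_-)=(0.21,0.15)$ only the last row applies, and it gives confidence intervals of length $N^{-0.4}$ up to a logarithm. Shrinking the bandwidth until (1.2) holds gives intervals longer than $N^{-0.36}$. Appendix B treats general $r$ and $\lambda_Z$.

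## 5 Conclusion

We have characterized when the GATE can be estimated as if the nuisance functions were known, in terms of the accuracy, complexity and approximation error of the first stages. The product condition is one of three ways to meet the requirement. The pooled correction provides a way that relies on the GATE having a smaller effective sample size than its first stages.

Two practical questions remain open. The procedure takes the rates as inputs, and we do not provide a data-driven choice. Its convex programs also contain one term per library element, and the libraries in Section 4 are exponentially large in $\bar s_\eta$. We do not know whether the pooled threshold can be reached in polynomial time in that model.

## References

Abrevaya, J., Hsu, Y.-C. and Lieli, R. P. (2015). Estimating conditional average treatment effects. *Journal of Business & Economic Statistics* 33.

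Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing. *Journal of the Royal Statistical Society B* 80.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Baybutt, A. and Navjeevan, M. (2023). Doubly-robust inference for conditional average treatment effects with high-dimensional controls. arXiv:2301.06283.

Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19.

Fan, Q., Hsu, Y.-C., Lieli, R. P. and Zhang, Y. (2022). Estimation of conditional average treatment effects with high-dimensional data. *Journal of Business & Economic Statistics* 40.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

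Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics* 17.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52.

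Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

Wang, J., Wong, R. K. W., Yang, S. and Chan, K. C. G. (2021). Estimation of partially conditional average treatment effect by hybrid kernel-covariate balancing. arXiv:2103.03437.

Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Annals of Statistics* 52.

Zimmert, M. and Lechner, M. (2019). Nonparametric estimation of causal heterogeneity under high-dimensional confounding. arXiv:1908.08779.

## A Proof of Theorems

### A.1 Proof of Theorem 1

When treating a fold, we condition on its training sample and work on the event in Assumption 4, and in Assumption 5 if applicable. All bounds are uniform on that event, so the resulting $O_P$ statements also hold unconditionally. We repeatedly use
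$$\|kg\|_2\le C\sqrt{N/n}\,\|g\|_h,\qquad\max(\|gg'\|_2,\|gg'\|_h)\le\|gg'\|_+\le\|g\|_*\|g'\|_*.\tag{A.1}$$
These inequalities hold for sample norms too. By Jensen's inequality, the expected squared sample norm of a fixed function is at most its squared population norm. Also $\|1\|_*\le C$.

The first lemma is a standard consequence of symmetrization.

**Lemma 1.** *For each $j$, let the variables $\xi_{ij}$ be square integrable and independent over $i$. Put $\hat v_j^2=\sum_i\xi_{ij}^2$ and $v_j^2=\mathbb E\hat v_j^2$. With $0/0=0$,*
$$M=\max_j\frac{|\sum_i(\xi_{ij}-\mathbb E\xi_{ij})|}{\sqrt{\ell_j}\,(\hat v_j+v_j)}\qquad\text{satisfies}\qquad\mathbb EM^2\le75 .$$

*Proof.* Fix $j$, drop it from the notation, and let $x\ge1$. Take an independent copy $(\xi_i')$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ both $|\sum(\xi_i'-\mathbb E\xi_i)|\le2v$ and $\sum\xi_i'^2\le4v^2$. If in addition $|\sum(\xi_i-\mathbb E\xi_i)|>5\sqrt x(\hat v+v)$, then
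$$\Big|\sum(\xi_i-\xi_i')\Big|>\sqrt{2x}\,(\hat v+2v)\ge\Big(2x\sum(\xi_i-\xi_i')^2\Big)^{1/2}.$$
The differences are symmetric, so this event has probability at most $2\exp(-x)$ by Hoeffding's inequality for random signs. Hence
$$P\Big(\Big|\sum(\xi_i-\mathbb E\xi_i)\Big|>5\sqrt x(\hat v+v)\Big)\le4\exp(-x).$$
For $t\ge0$, take $x=\ell_j(2+t)\ge2\ell_j+t$ and sum over $j$. Since $4\sum_j\exp(-2\ell_j)<1$, we obtain $P(M^2>25(2+t))\le\exp(-t)$. Integration gives the claim. *q.e.d.*

**Lemma 2.** *For either labelling, $\sqrt n(\hat\Delta-\Delta)=O_P(R^{\rm loc}+e_2)$ for the local version. In the stable case, $\sqrt n(\hat\Delta-\Delta)=O_P(R^{\rm pool}+e_2)$ for the pooled version.*

*Proof.* Let $\mu=\mathbb E[T_2|X]$, $\pi=\mathbb E[S|X]$ and $\Lambda(g)=\mathbb E[kg\mu]$. By Assumptions 1 and 3, $g_m$, $g_p$, $S$ and $\mathbb E[T_\eta^2|X,D]$ are bounded, $\pi\ge c$, and
$$\mathbb E[T_1|X,S]=Sg_1 .$$
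If the first nuisance is $m$, then $\mu=g_2$. Otherwise $\mu=g_2(1+g_1)$. In both cases $|\mu|\le C|g_2|$ and $|\Lambda(g_1)-\Delta|\le\mathbb E[|k|g_1^2|g_2|]$. Using $\sqrt ne_1^2\le\Gamma_1$,
$$\sqrt n\,|\Lambda(g_1)-\Delta|\le\begin{cases}C\Gamma_1&\text{in the general case,}\\Ce_2\Gamma_1&\text{in the stable case.}\end{cases}\tag{A.2}$$
It therefore suffices to compare $\hat\Delta$ with $\Lambda(g_1)$. We first show for both versions that
$$\max_j\mathbb EU_j\le C,\qquad\max_j\frac{|\hat\Lambda_j-\Lambda(b_j)|}{\gamma_jU_j}=O_P(1).\tag{A.3}$$

*Step 1, local version.* We have $\|b_jT_2\|_h\le C$, which bounds $\mathbb EU_j$. The variable $kb_jT_2$ has mean $\Lambda(b_j)$. Lemma 1 and (A.1) give, simultaneously for all $j$,
$$|\hat\Lambda_j-\Lambda(b_j)|\le CM\sqrt{\ell_j/n}\,(1+\|b_jT_2\|_{h,\mathcal A}).$$
This proves (A.3).

*Step 1, pooled version.* Let $\mathcal H$ be the span of the second library. For $b\in\mathcal H$, Assumption 5 gives $|\mathbb E[kb_jb]|\le\|b_j\|_h\|b\|_h\le C\|b\|_2$. By the Riesz representation theorem there is $w_j^\circ\in\mathcal H$ with
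$$\mathbb E[(w_j^\circ-kb_j)b]=0\ \text{ for all }b\in\mathcal H,\qquad\|w_j^\circ\|_*\le C\|w_j^\circ\|_2\le C.$$
For fixed $j$, apply Lemma 1 to the centred variables $(w_j^\circ-kb_j)b'_{j'}$, indexed by $j'$, and call the maximum $M_j$. By (A.1),
$$\sqrt n\,|\mathbb P_{\mathcal A}[(w_j^\circ-kb_j)b'_{j'}]|\le CM_j\sqrt{\ell_{j'}}\,(1+\|w_j^\circ\|_{*,\mathcal A}+\|b_j\|_{*,\mathcal A})(1+\|b'_{j'}\|_{*,\mathcal A}).$$
Evaluating the program at $w_j^\circ$ and applying the Cauchy–Schwarz inequality gives $\mathbb EQ_j\le C$. The weights $w_j$ depend only on the covariates in $\mathcal A$, and $\|w_j\|_{2,\mathcal A}\le Q_j$. Hence $\mathbb E\|w_jT_2\|_{2,\mathcal A}\le C\,\mathbb EQ_j$, and so $\mathbb EU_j\le C$.

Next write $\mu=\sum_{j'}\theta_{2,j'}b'_{j'}+\rho$. Since $|\mu-g_2|\le|g_1g_2|$, we have $\|\rho\|_+\le C(a_2+e_1e_2)$. Decompose
$$\begin{aligned}\hat\Lambda_j-\Lambda(b_j)={}&\underbrace{\mathbb P_{\mathcal A}[w_j(T_2-\mu)]}_{i}+\underbrace{\sum_{j'}\theta_{2,j'}\mathbb P_{\mathcal A}[(w_j-kb_j)b'_{j'}]}_{ii}\\&+\underbrace{\mathbb P_{\mathcal A}[(w_j-kb_j)\rho]}_{iii}+\underbrace{(\mathbb P_{\mathcal A}-\mathbb E)[kb_j\mu]}_{iv}.\end{aligned}$$
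In the next four bounds, the $O_P$ factors do not depend on $j$. Lemma 1, applied conditionally on the covariates in $\mathcal A$, gives
$$|i|\le O_P(1)\sqrt{\ell_j/N}\,(\|w_jT_2\|_{2,\mathcal A}+Q_j).$$
The definition of $Q_j$ and Markov's inequality give
$$|ii|\le\frac{Q_j}{\sqrt n}\sum_{j'}|\theta_{2,j'}|\sqrt{\ell_{j'}}\,(1+\|b'_{j'}\|_{*,\mathcal A})=O_P(\Gamma_2/\sqrt n)\,Q_j .$$
The Cauchy–Schwarz inequality gives
$$|iii|\le(\|w_j\|_{2,\mathcal A}+\|b_j\|_{h,\mathcal A})\|\rho\|_{+,\mathcal A}\le O_P(a_2+e_1e_2)(Q_j+\|b_j\|_{*,\mathcal A}).$$
Finally, Lemma 1, (A.1) and $\|\mu\|_*\le Ce_2$ give
$$|iv|\le O_P(1)\,e_2\sqrt{\ell_j/n}\,(1+\|b_j\|_{*,\mathcal A}).$$
Adding these bounds proves (A.3).

*Step 2.* Consider $\omega^\circ=\mu/\pi$. It satisfies $\mathbb E[kS\omega^\circ b_j]=\Lambda(b_j)$ and $|\omega^\circ|\le C|g_2|\le C$. By Lemma 1 and (A.1), simultaneously for all $j$,
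$$|\mathbb P_{\mathcal B}[kS\omega^\circ b_j]-\Lambda(b_j)|\le O_P(1)\sqrt{\ell_j/n}\,\big(\|g_2b_j\|_{h,\mathcal B}+\|g_2b_j\|_h\big).$$
The last factor is at most $C(1+\|b_j\|_{h,\mathcal B})$. In the stable case it is also at most $O_P(e_2)(1+\|b_j\|_{*,\mathcal B})$. For either version the right side is thus $O_P(1)\gamma_jU_j$. Together with (A.3) and $\|\omega^\circ\|_{h,\mathcal B}=O_P(e_2)$, this yields $G(\hat\omega)\le G(\omega^\circ)=O_P(1)$. Using (A.3) again,
$$\|\hat\omega\|_{h,\mathcal B}=O_P(e_2),\qquad\max_j\frac{|\mathbb P_{\mathcal B}[kS\hat\omega b_j]-\Lambda(b_j)|}{\gamma_jU_j}=O_P(1).\tag{A.4}$$

*Step 3.* Inserting the representation of $g_1$ gives
$$\begin{aligned}\hat\Delta-\Lambda(g_1)={}&\mathbb P_{\mathcal B}[k\hat\omega(T_1-Sg_1)]+\big\{\mathbb P_{\mathcal B}[kS\hat\omega\rho_1]-\Lambda(\rho_1)\big\}\\&+\sum_j\theta_{1,j}\big\{\mathbb P_{\mathcal B}[kS\hat\omega b_j]-\Lambda(b_j)\big\}.\end{aligned}$$
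The weights $\hat\omega$ depend only on the data in $\mathcal A$ and the values of $(X,S)$ in $\mathcal B$. Given these, the first term has mean zero and variance at most $C\|\hat\omega\|_{h,\mathcal B}^2/n$. It is therefore $O_P(e_2/\sqrt n)$. The second term is $O_P(a_1e_2)$ by the Cauchy–Schwarz inequality.

By (A.4), $\mathbb EU_j\le C$ and Markov's inequality, the third term is $O_P(\sum_j|\theta_{1,j}|\gamma_j)$. For the local version, $\sqrt n\sum_j|\theta_{1,j}|\gamma_j\le C\Gamma_1$. For the pooled version,
$$\sqrt n\sum_j|\theta_{1,j}|\gamma_j\le C\big\{(h^{\lambda_Z/2}+e_2)\Gamma_1+e_1\Gamma_2+\sqrt n\,e_1a_2+\sqrt n\,e_1^2e_2\big\},$$
and the last summand is at most $e_2\Gamma_1$. Combining these bounds with (A.2) proves the lemma. *q.e.d.*

**Influence function.** By (2.1), $\hat\psi_d-\psi_d$ has conditional mean $g_mg_p$ given $X$, and conditional second moment at most $C(g_m^2+g_p^2)$. On fold $\mathcal I_l$, Chebyshev's inequality and (A.1) give
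$$\mathbb P_{\mathcal I_l}[k(\hat\psi_d-\psi_d)]=\Delta_{d,l}+O_P\big((e_m+e_p)/\sqrt n\big).\tag{A.5}$$
Moreover $\mathbb P_N[k]=f(z)+o_P(1)$, since its bias vanishes and its variance is $O(1/n)$. For the uncorrected version we use $\sqrt n|\Delta_{d,l}|\le CR^0$, and for the other versions we use Lemma 2. Summing over folds and arms gives $\sqrt n(\hat\tau-\tilde\tau)=O_P(R_N+e_m+e_p)$.

**Asymptotic normality.** Let $\xi=k(\psi-\tau(z))$. A Taylor expansion of $(\tau-\tau(z))f$ near $z$, with the moment conditions on $K$ and the boundedness of $\tau$ and $f$, gives $\mathbb E\xi=O(h^r)$. Dominated convergence gives
$$h^{\lambda_Z}\mathbb E\xi^2=V(z)f(z)\int K^2+o(1).$$
Hence $\tilde\tau-\tau(z)=O_P(h^r+n^{-1/2})$, which proves the stated rate. Since $\mathbb E|\xi|^{2+c}\le Ch^{-(1+c)\lambda_Z}$, the Lyapunov ratio is $O(n^{-c/2})$. The expansion and the normal limit now follow from Assumption 6.

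Lyapunov's condition also implies $\mathbb P_N[\xi^2]/\mathbb E\xi^2\to_P1$. Finally, $h^{\lambda_Z}\mathbb P_N[k^2(\hat\psi-\psi)^2]=O_P(e_m^2+e_p^2)$, $h^{\lambda_Z}\mathbb P_N[k^2]=O_P(1)$ and $\hat\tau-\tau(z)=o_P(1)$. The triangle inequality then shows that the variance estimator is consistent. *q.e.d.*

### A.2 Proof of Theorem 2

We use the second-moment method for mixtures. The aligned families below adapt the idea of Hu and Simchi-Levi (2026) of placing a common hidden direction inside or outside each learner's class. The crossed family uses two hidden directions and correlates them only in the window.

**Baseline.** Take $z=0$ and $X=(Z,\xi_1,\dots,\xi_J,\zeta_1,\dots,\zeta_{J'})$, with $Z$ uniform on $[-1,1]^{\lambda_Z}$. Under $P_0$, the variables $\xi_i$, $\zeta_j$, $Y$ and $2D-1$ are independent uniform signs, independent of $Z$. The fits are $\hat p_1=1/2$ and $\hat m_0=\hat m_1=0$.

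The alternatives keep the law of $Z$, the support of $Y$ and $m_0=0$. They are specified by $g_m=m_1$, by $g_p=2p_1-1$, and by the density $q$ of the covariate signs given $Z$, relative to the uniform law. The errors in arm zero are then $0$ and $-g_p$. Potential outcomes are drawn independently of $D$ given $X$. The likelihood ratio is
$$q\,\{1+(2D-1)g_p\}\,(1+DYg_m).$$

Let $\varphi=\varphi_0(Z/h)$, where $\varphi_0$ is smooth, compactly supported and $[0,1]$-valued. We choose it equal to one on a centred ball outside of which $\int|K|\le1/2$. For large $N$,
$$N\,\mathbb E\varphi^2\le Cn,\qquad\mathbb E[k\phi]\ge f(0)/2\quad\text{for }\phi\in\{1,\varphi,\varphi^2\}.\tag{A.6}$$

**Lemma 3.** *Suppose that $dP_{ij}/dP_0=1+F_0+\xi_iF_1+\zeta_jF_2+\xi_i\zeta_jF_3$, where the $F_u$ are functions of $(Z,D,Y)$ that do not depend on $(i,j)$. Let $x_u=N\,\mathbb E_0F_u^2$ and assume*
$$x_0\le1,\qquad2x_1\le\log J,\qquad2x_2\le\log J',\qquad2x_3\le\log(JJ').$$
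*Then the average $\bar P$ of the laws $P_{ij}^N$ satisfies $\bar P(E)\le\sqrt{11P_0^N(E)}$ for every event $E$.*

*Proof.* Likelihood ratios have mean one, so $\mathbb E_0F_0=0$. The inner product of the ratios for $(i,j)$ and $(i',j')$ is therefore
$$1+\big(x_0+x_11\{i=i'\}+x_21\{j=j'\}+x_31\{i=i',j=j'\}\big)/N.$$
Taking $N$th powers and averaging gives
$$\mathbb E_0\Big(\frac{d\bar P}{dP_0^N}\Big)^2\le\exp(x_0)\Big\{1+\frac{\exp(x_1)}J+\frac{\exp(x_2)}{J'}+\frac{\exp(x_1+x_2+x_3)}{JJ'}\Big\}\le4\exp(1)<11 .$$
The Cauchy–Schwarz inequality finishes the proof. *q.e.d.*

Put $(\bar N,\chi)=(n,\varphi)$ in the general case and $(\bar N,\chi)=(N,1)$ in the stable case. Let $H_\eta=(\Gamma_\eta/e_\eta)^2$, so that $H_\eta\ge\max(1,\bar Ne_\eta^2)$. Let $c_0\le1/4$ be a sufficiently small constant.

Each family has a switch $t\in\{0,1\}$, a gap $\kappa$ and a profile $\phi\in\{1,\varphi,\varphi^2\}$ such that
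$$\mathbb E[g_mg_p|Z]=\kappa\phi,\qquad\tau(Z)=-t\kappa\phi,\qquad F_0=(1-t)\kappa\phi DY.\tag{A.7}$$
We check the conditions on $x_1,x_2,x_3$ for each family and return to $x_0$ at the end.

**Aligned families.** Let $J=\lceil\exp H_1\rceil$ and $J'=1$. For amplitudes $\alpha_m,\alpha_p$ and profiles $\chi_m,\chi_p\in\{1,\varphi\}$, set
$$q=1-t\alpha_p\chi_p\xi_i,\qquad g_m=\alpha_m\chi_m\xi_i,\qquad g_p=\alpha_p\chi_p\xi_i/q .$$
The likelihood ratio equals
$$\begin{cases}\{1+(1-t)\alpha_p\chi_p\xi_i\}(1+\alpha_m\chi_m\xi_iY),&D=1,\\1-(1+t)\alpha_p\chi_p\xi_i,&D=0.\end{cases}$$
Thus (A.7) holds with $\kappa=\alpha_m\alpha_p$ and $\phi=\chi_m\chi_p$. Also $F_2=F_3=0$ and $|F_1|\le\alpha_m\chi_m+2\alpha_p\chi_p$. We take $\alpha_1=c_0e_1$ and $\chi_1=\chi$, and let the first library consist of the $J$ possible functions $g_1/\alpha_1$. There are two choices for the second nuisance.

(a) For either labelling, take $\chi_2=\varphi$, $\alpha_2=c_0\min(a_2,\sqrt{H_1/n})$ and an empty second library. Then
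$$\sqrt n\kappa=c_0^2\min(\sqrt n\,e_1a_2,\ \Gamma_1).\tag{A.8}$$

(b) Label so that $H_1\le H_2$. Take $\chi_2=\chi$ and $\alpha_2=c_0\min(e_2,\sqrt{H_1/\bar N})$, and let the second library consist of the possible functions $g_2/\alpha_2$. Then
$$\sqrt n\kappa=c_0^2\min\big(R^0,\ \sqrt{n/\bar N}\,\Gamma_1\big).\tag{A.9}$$

In both choices (A.6) gives $x_1\le Cc_0^2H_1\le\frac12\log J$.

**Crossed family.** This family is used only in the stable case. Label so that $H_1\le H_2$, and let $J=\lceil\exp H_m\rceil$ and $J'=\lceil\exp H_p\rceil$. Set
$$q=1+\beta\varphi\xi_i(\zeta_j-t\alpha_p),\qquad g_m=\alpha_m\xi_i,\qquad g_p=\alpha_p\zeta_j,$$
where
$$\alpha_\eta=c_0e_\eta,\qquad\beta=c_0\min\big(1,\ \sqrt{H_2/n},\ \sqrt{H_1/n}\,/e_2\big).$$
The libraries for $m$ and $p$ are $(\xi_i)$ and $(\zeta_j)$. The likelihood ratio equals
$$\begin{cases}\big[1+\alpha_p\zeta_j+\beta\varphi\xi_i\{(1-t\alpha_p^2)\zeta_j+(1-t)\alpha_p\}\big](1+\alpha_m\xi_iY),&D=1,\\1-\alpha_p\zeta_j+\beta\varphi\xi_i\{(1+t\alpha_p^2)\zeta_j-(1+t)\alpha_p\},&D=0.\end{cases}$$
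Hence (A.7) holds with $\kappa=\alpha_m\alpha_p\beta$ and $\phi=\varphi$, and
$$|F_1|\le\alpha_m+2\beta\alpha_p\varphi,\qquad|F_2|\le\alpha_p+\beta\alpha_m\varphi,\qquad|F_3|\le\alpha_m\alpha_p+2\beta\varphi .$$
For both $\eta$ we have $N\alpha_\eta^2\le c_0^2H_\eta$ and $n\beta^2\alpha_\eta^2\le c_0^2H_1$. Also $n\beta^2\le c_0^2H_2$. Thus $x_1\le Cc_0^2H_m$, $x_2\le Cc_0^2H_p$ and $x_3\le Cc_0^2H_2$, as Lemma 3 requires. The gap is
$$\sqrt n\kappa=c_0^3\min(R^0,\ e_1\Gamma_2,\ \Gamma_1).\tag{A.10}$$

**Checking the assumptions.** In every family $1/2\le q\le3/2$, $|g_\eta|\le2\alpha_\eta$, and the library elements are bounded by $2$. Assumptions 1 and 3 follow.

An error with a nonempty library equals $\pm\alpha_\eta$ times one library element, or is zero. The index $j$ of that element satisfies $\ell_j\le3H_\eta$, so $\alpha_\eta\sqrt{\ell_j}\le\Gamma_\eta$. An error with an empty library is bounded by $a_\eta$. This verifies Assumption 4 and the displayed bounds in Assumption 5.

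In the stable case, each library spans a space of affine functions of the covariate signs, with coefficients that do not involve $Z$. For such functions, Khintchine's inequality and the bounds on $q$ give $\mathbb E[b^4|Z]\le C\|b\|_2^4$. Hence $\|b\|_*\le C\|b\|_2$.

Finally, $\psi=2(2D-1)Y+O(e_m+e_p)$ uniformly, so $V=4+o(1)$ uniformly. Only the smoothness of $\tau$ remains to be checked.

**The largest gap.** Let $\underline R$ be the largest of the minima in (A.8), for both labellings, in (A.9) and, in the stable case, in (A.10). Put
$$T=h^{\lambda_Z/2}\min(\Gamma_m,\Gamma_p)+e_m\Gamma_p+e_p\Gamma_m$$
in the stable case, and $T=\infty$ in the general case. If $H_1\le H_2$, then $e_2\Gamma_1\le e_1\Gamma_2$. Therefore (A.9) and (A.10) imply
$$\min(R^0,\Gamma_m,\Gamma_p,T)\le3\underline R.\tag{A.11}$$

Now relabel so that $\Gamma_1\le\Gamma_2$. By Definition 2, $\Gamma_2\ge\sqrt{\Gamma_1\Gamma_2}\ge R^0\ge\sqrt na_1e_2$. So (A.8), with the labels exchanged, gives $\sqrt na_1e_2\le\underline R$. If $\Gamma_1\le3\underline R$, then $R^{\rm loc}\le4\underline R$. Otherwise (A.8) gives $\sqrt na_2e_1\le\underline R$, and (A.11) gives $\min(R^0,T)\le3\underline R$. In both cases $R_N\le5\underline R$.

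Some family thus has $\kappa\ge c_1R_N/\sqrt n$, for a constant $c_1>0$ that we may take as small as needed. Decreasing $\alpha_m$ produces any smaller gap and preserves all the bounds verified above.

**Part (i).** Choose $\kappa=c_1\min(R_N,1)/\sqrt n$. Take $t=1$ if $\phi=1$, and $t=0$ otherwise. By (A.7), $\tau$ is constant, and by (A.6), $x_0\le Cn\kappa^2\le1$. Let $\mathcal Q_N$ consist of $P_0$ and the $P_{ij}$.

Pass to a subsequence on which $\min(R_N,1)\ge\varepsilon>0$. Let $\hat\tau^0$ be the uncorrected estimator. Under $P_0$ it equals $\tilde\tau$. By (A.5)–(A.7), uniformly over the alternatives,
$$\sqrt n(\hat\tau^0-\tilde\tau)=\sqrt n\kappa\,\mathbb E[k\phi]/f(0)+o_P(1)\ge c_1\varepsilon/2+o_P(1).$$
Suppose that $\check\tau$ had the stated property. Then the event $\{\sqrt n(\hat\tau^0-\check\tau)>c_1\varepsilon/4\}$ would have probability tending to zero under $P_0^N$ and to one under $\bar P$. This contradicts Lemma 3.

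**Part (ii).** Choose $t=1$ and $\kappa=c_1\min(R_N/\sqrt n,h^r)$, and define $\mathcal Q_N$ as before. Then $x_0=0$, and the derivatives of $\tau=-\kappa\phi$ up to order $r$ are bounded by $C$. The target is $0$ under $P_0$ and $-\kappa$ under every alternative.

Let $E=\{|\check\tau|\ge\kappa/2\}$. If $P_0^N(E)\ge1/50$, the claim holds at $P_0$. Otherwise Lemma 3 gives $\bar P(E)<1/2$. Under some alternative, the error then exceeds $\kappa/2$ with probability above $1/2$. *q.e.d.*

## B Details on the bandwidth ranges

Under (4.2), $\sqrt na_1e_2\le e_2\Gamma_1$ for either labelling, so the approximation terms do not affect the order of $R_N$. This gives the three conditions in Section 4.1.

Let $h=N^{-\delta_h}$ and $\nu=1-\lambda_Z\delta_h$. With the faster nuisance labelled first,
$$R^0=N^{\nu/2-\delta_+-\delta_-},\qquad R^{\rm loc}\asymp N^{1/2-2\delta_+},\qquad R^{\rm pool}\asymp N^{\nu/2-2\delta_+}+N^{1/2-\delta_+-2\delta_-}.$$
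Assumption 6 and $n\to\infty$ therefore hold exactly when
$$\max\Big(\frac1{\lambda_Z+2r},\frac{1-\bar\nu}{\lambda_Z}\Big)<\delta_h<\frac1{\lambda_Z},\qquad
\bar\nu=\begin{cases}1,&\delta_+>1/4,\\4\delta_+,&\delta_+\le1/4,\ \delta_++2\delta_->1/2,\\2(\delta_++\delta_-),&\text{otherwise.}\end{cases}$$
Condition (1.2) corresponds to $\bar\nu=2(\delta_++\delta_-)$ throughout. Condition (1.1) requires $\delta_++\delta_->1-\nu/2$. Setting $\nu=4/5$ gives the strict inequalities in Table 1.

## C Details on the example

### C.1 Sparse first stages

The true indices are bounded by Assumptions 1 and 3. Truncate each fitted index one unit beyond this bound, and let $v$ be the true minus the estimated coefficient vector. Truncation is active only if $|X'v|\ge1$, and then it changes the index by at most $|X'v|\le(X'v)^2$. Together with a Taylor expansion of the logistic function, this gives
$$g_\eta=u_\eta X'v+O\big((X'v)^2\big),\qquad|g_\eta|\le C|X'v|,$$
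where $u_m=1$ and $u_p=(2d-1)(1-\hat p_d)$. In particular $c\le|u_\eta|\le1$.

With probability tending to one, $v/(Ce_\eta)$ is a vector of length at most one with at most $Cs_\eta$ nonzero entries. The set of such vectors has an $e_\eta$-net $v_1,\dots,v_J$ with $J\le(3\lambda_X/e_\eta)^{Cs_\eta}$, so $\ell_J\le C\bar s_\eta$. Take $b_{\eta,j}=u_\eta X'v_j$. For the nearest net point, (4.1) gives
$$g_\eta=Ce_\eta b_{\eta,j}+\rho_\eta,\qquad\|\rho_\eta\|_+\le Ce_\eta^2,\qquad\|g_\eta\|_*\le Ce_\eta .$$
Every element of the span has the form $b=u_\eta X'\tilde v$, and (4.1) yields $\|b\|_*\le C|\tilde v|\le C\|b\|_2$. This proves Assumptions 4 and 5 with the rates (4.2).

### C.2 Other first stages

Libraries also arise from the usual chaining decomposition (see Talagrand, 2014). Suppose that the error lies in a known set of radius $e$ about zero, in a known norm that dominates $\|\cdot\|_h$ up to a constant. Let $H(t)$ be the logarithm of its $t$-covering number, and let $0<a\le e$.

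Take nets at the scales $t_i=2^{-i}e$, starting from $\{0\}$ and stopping once $t_i\le a$. Level by level, list all differences of length at most $3t_i$ between points of nets $i$ and $i-1$, divided by $3t_i$. An element of level $i$ has $\ell_j\le1+\log i+2H(t_i)$. Up to a remainder of norm at most $a$, the error is a sum of one element per level, with coefficient $3t_i$. Assumption 4 therefore holds with
$$\Gamma=\sqrt n\,e^2+\int_0^e\sqrt{1+H(\max(t,a/2))}\,dt .$$
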